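# Two Examples Separating the Standard and Modified Augmented Lagrangian Methods, and the Number of Constraints They Need

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the classical augmented Lagrangian method with its safeguarded modification on problems which have no infeasible stationary points, satisfy LICQ at all feasible points, and possess a single KKT point. For any given algorithmic parameters and any given bound on the initial and safeguarded multipliers, we construct two such problems. On both, the modified method converges to the solution, whereas the classical method has bounded iterates, a strictly feasible accumulation point, and no KKT accumulation point.

The first problem has two constraints and is not coercive. If the subproblems are solved exactly, each of them has exactly one stationary point, so that no choice is left to either method. The second problem is coercive and has three polynomial constraints. Here the classical method fails from every starting point, for every warm-started descent solver with tolerance at most $1/4$ and a prescribed bound on its step lengths, and the failure survives small perturbations of the data.

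Two constraints are necessary for the first example. Three are necessary for the second, in any dimension, if the parameters of the penalty update satisfy $1/\gamma+\tau/(1-\tau)\le 1/4$.

## 1 Introduction

This note asks how far apart two versions of the augmented Lagrangian method (ALM) can be. The *standard ALM* of Hestenes and Powell [8, 10] passes each multiplier estimate unchanged to the next subproblem. The *modified*, or safeguarded, ALM [2, 5] replaces it by a vector from a fixed box. We apply both to

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are continuously differentiable.

The closest earlier work is that of Kanzow and Steck [9]. For $f(x)=x$ and $g(x)=1-x^3$, they select local minimizers of the subproblems so that the standard ALM has a feasible accumulation point which satisfies LICQ but is not a KKT point. They trace this to the quotients $\lambda^k/\rho_k$ not tending to zero, and our constructions use the same mechanism. The need for safeguards is also the point of departure of the recent elastic schemes [3, 6]. Positive results without safeguards are available under additional regularity assumptions [4], and for variants which can fall back on a known feasible point [1, 7].

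The example in [9] separates the two methods only partially, for three reasons.

- It exhibits one bad selection of iterates among many.
- This selection goes uphill. Every second step raises the subproblem objective from at most $2+1/(18\rho_k)$ to at least $\rho_k/2-1$, where $\rho_k\to\infty$.
- It needs an infeasible stationary point of the constraint violation, and this point also attracts half of the iterates of the modified ALM.

We work with *benign* problems (Definition 2.1), on which every bounded run of the modified ALM with vanishing residuals converges to the solution. On this class, the behaviour of the standard ALM depends on the number of constraints.

1. With one constraint, every bounded run with vanishing residuals converges (Theorem 2.5).
2. With two constraints, there is a non-coercive problem on which the *only* exact run from the given initial data fails, although it consists of strict local minimizers (Theorem 3.1). No assumption on the subproblem solver is made beyond exact stationarity.
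3. With two constraints and a coercive problem, a certain warm-started descent rule converges whenever its iterates are bounded and $1/\gamma+\tau/(1-\tau)\le1/4$ (Theorem 2.6).
4. With three constraints, there is a coercive polynomial problem on which *all* warm-started descent runs with a prescribed step bound and residuals at most $1/4$ fail (Theorem 4.1).

Unlike the problem in [9], our two problems depend on the algorithmic parameters and on a bound for the initial multiplier.

Section 2 describes the methods and contains the convergence theorems. The examples follow in Sections 3 and 4, and Section 5 collects some closing comments.

**Notation:** We write $z_+=\max\{0,z\}$. Maxima, minima and inequalities of vectors are understood componentwise. The norm $\|\cdot\|$ is Euclidean, $\mathbf e_i$ is the $i$-th unit vector, and $\nabla g$ is the transposed Jacobian.

## 2 Preliminaries

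For a *shift* $s\ge0$, let $P_s(y)=\frac12\|(y+s)_+\|^2$. The infeasibility measure and the augmented Lagrangian are

$$\Phi(x)=P_0(g(x)),\qquad L_\rho(x,\lambda)=f(x)+\rho P_{\lambda/\rho}(g(x))\qquad(\rho>0,\ \lambda\ge0).$$

**Definition 2.1.** *Problem (1) is called*

*(a)* benign *if $\nabla\Phi\neq0$ at all infeasible points, LICQ holds at all feasible points, and there is exactly one KKT point $x^*$, which is a global solution;*

*(b)* coercive *if $\Phi$ and all functions $f+\rho\Phi$, $\rho>0$, tend to $+\infty$ as $\|x\|\to\infty$.*

Since $L_\rho(\cdot,\lambda)\ge f+\rho\Phi$, all subproblems of a coercive problem have compact level sets.

### 2.1 The Standard Method

We use the algorithms of [9] without their stopping test, so that all runs are infinite.

**Algorithm 2.2.** *(Standard ALM)*

*(S.0) Choose $x^0\in\mathbb R^n$, $\lambda^0\ge0$, $\rho_0>0$, $\gamma>1$, $\tau\in(0,1)$, and put $k=0$.*

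*(S.1) Compute an approximate stationary point $x^{k+1}$ of $L_{\rho_k}(\cdot,\lambda^k)$.*

*(S.2) Put $\lambda^{k+1}=(\lambda^k+\rho_kg(x^{k+1}))_+$ and $V^{k+1}=\|\min\{-g(x^{k+1}),\lambda^k/\rho_k\}\|$.*

*(S.3) Put $\rho_{k+1}=\rho_k$ if $k=0$ or $V^{k+1}\le\tau V^k$, and $\rho_{k+1}=\gamma\rho_k$ otherwise. Increase $k$ and return to (S.1).*

The *residual* of step $k$ is

$$\|\nabla_xL_{\rho_k}(x^{k+1},\lambda^k)\|=\|\nabla f(x^{k+1})+\nabla g(x^{k+1})\lambda^{k+1}\|, \tag{2}$$

and a run is *exact* if all residuals are zero. In terms of $s^k=\lambda^k/\rho_k$, the updates read

$$w^{k+1}:=(s^k+g(x^{k+1}))_+,\qquad s^{k+1}=\frac{\rho_k}{\rho_{k+1}}w^{k+1},\qquad V^{k+1}=\|w^{k+1}-s^k\|. \tag{3}$$

We also have $g_+(x^{k+1})=(w^{k+1}-s^k)_+$.

**Definition 2.3.** *Let $\Delta>0$. A run is* $\Delta$-local *if, for every $k$, there are points $x^k=z^0,z^1,\dots,z^l=x^{k+1}$ with*

$$\|z^i-z^{i-1}\|\le\Delta,\qquad L_{\rho_k}(z^i,\lambda^k)\le L_{\rho_k}(x^k,\lambda^k)\qquad(i=1,\dots,l).$$

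This covers every line search or trust-region solver which starts at $x^k$, takes steps of length at most $\Delta$, and never accepts a value above the initial one.

Let $C_k$ be the connected component of $\{x: L_{\rho_k}(x,\lambda^k)\le L_{\rho_k}(x^k,\lambda^k)\}$ which contains $x^k$. On a coercive problem, the rule

$$x^{k+1}\in\operatorname*{argmin}_{x\in C_k}L_{\rho_k}(x,\lambda^k) \tag{4}$$

is well-defined. It gives an exact run, because a short descent segment from a nonstationary point would stay in $C_k$. Since $C_k$ is connected, this run is $\Delta$-local for every $\Delta$.

**Lemma 2.4.** *On a benign problem, a run with bounded $(x^k)$, vanishing residuals and $V^k\to0$ satisfies $x^k\to x^*$.*

*Proof.* Let $x^{k+1}\to\bar x$ along a subsequence. Since $V^{k+1}\to0$, the point $\bar x$ is feasible. If $g_i(\bar x)<0$, then $s_i^k\to0$ on the subsequence, so eventually $\lambda_i^{k+1}=0$ there. By (2) and LICQ, the remaining multipliers converge on the subsequence. Hence $\bar x$ is a KKT point, and $\bar x=x^*$. □

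If $(\rho_k)$ is bounded, then $V^k\to0$. In the next two proofs we may therefore assume that $\rho_k\to\infty$. For bounded iterates and residuals, (2) then gives

$$\nabla g(x^k)w^k\to0. \tag{5}$$

**Theorem 2.5.** *Let (1) be benign with $m=1$. Then every run of Algorithm 2.2 with bounded $(x^k)$ and vanishing residuals converges to $x^*$.*

*Proof.* We have $\nabla g(x)\ne0$ whenever $g(x)\ge0$. By compactness, there is a $\beta>0$ such that $g(x^k)\ge-\beta$ implies $\|\nabla g(x^k)\|\ge\beta$. Given $c>0$, it follows from (3) and (5) that $w^{k+1}\le\max\{c,w^k-\beta\}$ for large $k$. Thus $w^k\to0$ and $V^k\to0$, and Lemma 2.4 applies. □

**Theorem 2.6.** *Let (1) be benign and coercive with $m\le2$ and arbitrary $n$, and assume that*

$$q:=\frac1\gamma+\frac{\tau}{1-\tau}\le\frac14. \tag{6}$$

*Then every run of Algorithm 2.2 which obeys (4) and has bounded $(x^k)$ converges to $x^*$.*

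*Proof.* By Theorem 2.5, we may take $m=2$. Put $R(x)=\|g_+(x)\|$ and

$$R_k=R(x^k),\quad S_k=\|s^k\|,\quad W_k=\|w^k\|,\quad T_k=S_k+\frac{\tau}{1-\tau}V^k.$$

By (3), both $W_{k+1}$ and $V^{k+1}$ lie between $R_{k+1}$ and $S_k+R_{k+1}$. If $k\ge1$ and $\rho_{k+1}=\rho_k$, then

$$T_{k+1}\le S_k+\frac{V^{k+1}}{1-\tau}\le T_k,\qquad R_{k+1}\le\tau V^k\le T_k. \tag{7}$$

If $\rho_{k+1}=\gamma\rho_k$, which happens infinitely often, then $T_{k+1}\le q(T_k+R_{k+1})$. Hence $(T_k)$ is bounded, and the upper limits $\bar T,\bar R$ of $(T_k),(R_k)$ satisfy $\bar T\le q(\bar T+\bar R)$. This gives $\bar T\le\bar R/3$. If $\bar R=0$, Lemma 2.4 applies.

Suppose that $\bar R>0$. Choose $r>\bar T$ with $(1+\pi/2)r<\bar R$, and call $k$ *high* if $R_{k+1}>r$. On $C_k$ we have $f+\rho_k\Phi\le L_{\rho_k}(x^k,\lambda^k)=O(\rho_k)$. Since $f+\rho_0\Phi$ is bounded below and $\Phi$ is coercive, all $C_k$ lie in one compact set.

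*Step 1. For large high $k$, the function $D_k(x)=\det(s^k,g_+(x))$ has no zero in $C_k$.*

Let $x\in C_k$ be a zero, and put $\Psi=f+\frac{\rho_k}2(R+S_k)^2\ge L_{\rho_k}(\cdot,\lambda^k)$. If $x$ is feasible, let $z=x$. Otherwise $s^k$ is a nonnegative multiple of $g_+(x)$, so $\Psi(x)=L_{\rho_k}(x,\lambda^k)$. The component of $\{\Psi\le\Psi(x)\}$ containing $x$ is then a compact subset of $C_k$, and we let $z$ minimize $\Psi$ over it.

In both cases, $z$ is feasible or

$$0=\nabla\Psi(z)=\nabla f(z)+\rho_k\big(1+S_k/R(z)\big)\nabla\Phi(z).$$

Thus $\nabla\Phi(z)=O(1/\rho_k)$, and $R(z)=o(1)$ because the problem is benign. By (4), $L_{\rho_k}(x^{k+1},\lambda^k)\le\Psi(z)$. This yields $R_{k+1}\le W_{k+1}\le S_k+o(1)$, which is impossible for large high $k$.

*Step 2. Along consecutive large high indices, the shifts rotate in one direction.*

Let $s\ge0$, $y\in\mathbb R^2$, $w=(s+y)_+$, and $\det(s,y_+)>0$. We claim that

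$$\det(s,w)\ge0\quad\text{and}\quad\det(w,y_+)\ge0.$$

If $y\ge0$, the three determinants coincide. Otherwise $y_1<0<y_2$, and the claim follows from $0\le w_1\le s_1$ and $w_2\ge s_2$. By symmetry, the claim also holds with all signs reversed.

By Step 1, $D_k$ has constant sign on the connected set $C_k$, which contains $x^k$ and $x^{k+1}$. The claim shows that this sign is the same for consecutive large high indices. It also shows that the polar angle $\alpha_k\in[0,\pi/2]$ of $s^k$ moves monotonically during the corresponding steps.

*Step 3. Conclusion.*

For large high $k$, we have $W_{k+1}>r>S_k$ and

$$\big\|w^{k+1}-s^k-(1-S_k/W_{k+1})w^{k+1}\big\|\le r|\alpha_{k+1}-\alpha_k|. \tag{8}$$

Comparing $x^{k+1}$ with $x^k$ in (4) gives $W_{k+1}\le S_k+R_k+O(\rho_k^{-1/2})$. Therefore

$$R_{k+1}\le\|w^{k+1}-s^k\|\le R_k+r|\alpha_{k+1}-\alpha_k|+O(\rho_k^{-1/2}).$$

Moreover, $\rho_{k+1}=\gamma\rho_k$ by (7). If infinitely many indices are not high, we sum the last estimate over each block of high indices. By Step 2, this gives $\bar R\le(1+\pi/2)r$, a contradiction.

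Hence all large indices are high, and $(\alpha_k)$ converges. Taking positive parts in (8) gives

$$g_+(x^{k+1})=(1-S_k/W_{k+1})w^{k+1}+o(1).$$

By (5), $\nabla\Phi(x^{k+1})\to0$ although $R_{k+1}>r$. This contradicts Definition 2.1(a). □

In both examples, the recursion (3) will follow a periodic pattern.

**Definition 2.7.** *Let $N$ be odd. A* cycle *consists of vectors $v^j\ge0$ and factors $\theta_j\in\{1,1/\gamma\}$, indexed modulo $N+1$, with $\theta_0=1$ and $\theta_j=1/\gamma$ for odd $j$. Writing*

$$\sigma^j=\theta_jv^j,\qquad y^j=v^j-\sigma^{j-1},$$

*we require that $\|y^0\|<\tau\|\sigma^N\|$ and*

$$\|y^j\|<\tau\|y^{j-1}\|\ \text{ if }\theta_j=1,\qquad \|y^j\|>\tau\|y^{j-1}\|\ \text{ if }\theta_j=1/\gamma.$$

**Lemma 2.8.** *For every cycle there are $C,\xi_0>0$ with the following property. Consider a run, put $e_l=\|s^l-\sigma^{l-2}\|$, and let $0<\xi\le\xi_0$ and $k\ge1$. If*

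$$\|s^0\|\le\xi,\qquad e_1\le\xi,\qquad\|w^{l+1}-v^{l-1}\|\le e_l+\xi\quad(1\le l<k),$$

*then $e_k\le C\xi$, and $\rho_l/\rho_{l+1}=\theta_{l-1}$ for $1\le l<k$.*

*Proof.* As long as the penalty updates are as claimed, we have $e_{l+1}\le\theta_{l-1}(e_l+\xi)$. Every second factor equals $1/\gamma$, so these errors are at most $C\xi$ with $C=2+2/(\gamma-1)$. By (3), $V^1$ differs from $\|\sigma^N\|$ by at most $2\xi$, and $V^{l+1}$ differs from $\|y^{l-1}\|$ by at most $2e_l+\xi$. For small $\xi_0$, the strict inequalities in Definition 2.7 force the next update to be as claimed. Induction completes the proof. □

### 2.2 The Modified Method

**Algorithm 2.9.** *(Modified ALM) Fix $u^{\max}\ge0$. Proceed as in Algorithm 2.2, but choose $u^k\in[0,u^{\max}]^m$ in each iteration and use it in place of $\lambda^k$ in (S.1) and (S.2).*

Residuals and exact runs are defined accordingly. The next result is known; see [5, Thms. 6.2 and 6.3] and [9, Thm. 2.6].

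**Theorem 2.10.** *If the residuals of Algorithm 2.9 tend to zero, every accumulation point of $(x^k)$ is stationary for $\Phi$. If such a point is feasible and satisfies LICQ, it is a KKT point.*

In particular, on a benign problem, every such run with bounded $(x^k)$ converges to $x^*$.

## 3 An Example with Two Constraints

**Theorem 3.1.** *Let $\rho_0>0$, $\gamma>1$, $\tau\in(0,1)$ and $\Lambda>0$. There is a benign, non-coercive $C^\infty$ problem with $n=m=2$ for which the following holds whenever $\|\lambda^0\|\le\Lambda$, $u^{\max}\le\Lambda$, and exact stationary points are computed.*

*(a) Every subproblem encountered by either method has exactly one stationary point, and this point is a strict local minimizer.*

*(b) The iterates of the standard ALM are bounded and have exactly two accumulation points. One is strictly feasible and not a KKT point. The other is infeasible and not stationary for $\Phi$.*

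*(c) The iterates of the modified ALM converge to the solution.*

By Theorem 2.5, one constraint does not suffice for this.

Fix $\varepsilon\in(0,1/100]$ with $\sqrt5\,\varepsilon<\tau\min\{1,\gamma-1\}$. Then $N=1$, $v^0=(1-\varepsilon,1-2\varepsilon)$ and $v^1=(\gamma,\gamma)$ define a cycle, with

$$\sigma^0=v^0,\quad\sigma^1=(1,1),\quad y^0=-(\varepsilon,2\varepsilon),\quad y^1=(\gamma-1+\varepsilon,\gamma-1+2\varepsilon).$$

The directions $d^0=(2\varepsilon-1,1-\varepsilon)$ and $d^1=(-1,1)$ satisfy

$$\langle d^j,v^j\rangle=0,\qquad\langle d^0,y^0\rangle=-\varepsilon,\qquad\langle d^1,y^1\rangle=\varepsilon,\qquad1\le\|d^j\|^2\le2. \tag{9}$$

Put $E=(-\infty,1/10)$ and $I_j=\{x:|x-j-1|<\varepsilon/4\}$ for $j=0,1$. Define

$$g(x)=\begin{cases}(-x,\,-2x-1),&x\in E,\\ \varepsilon\,(x-3/2,\ x-8/5),&x\in[7/5,17/10],\\ y^j+(x-j-1)d^j,&x\in I_j.\end{cases}$$

Extend $g$ smoothly to $\mathbb R$ so that $g<0$ on $(0,3/2)$, and so that $g>0$ and $\|g\|'>0$ on $[17/10,\infty)$. The latter can be done in polar coordinates, because $\|g(17/10)\|<\varepsilon$, while $\|g\|>\varepsilon$ and $\langle g,g'\rangle\ge\varepsilon/2$ on $I_1$.

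With the constants of Lemma 2.8, fix $h\in(0,\xi_0]$ such that $\max\{1,C\}h\le\varepsilon/10$. Choose a smooth $f$ with $f'>0$ and

$$f'(x)=\tfrac12\rho_0(1-5x)\ \text{ on }E,\qquad f'(x)=\rho_0h\ \text{ on }I_0\cup I_1.$$

Finally, let $\chi$ be a smooth function which is positive precisely on $X=E\cup I_0\cup I_1$. Our problem is

$$\min_{x,z}\ f(x)+(e^z-\chi(x))^2\quad\text{s.t.}\quad g(x)\le0. \tag{10}$$

The variable $z$ moves unwanted stationary points to infinity. This device is familiar from examples of functions whose only critical point is a local but not a global extremum, cf. [11].

The feasible set is $[0,3/2]\times\mathbb R$. On its boundary only $g_1$ is active, with nonzero derivative, and outside it we have $\Phi'\ne0$. Stationarity in $z$ means $e^z=\chi(x)$, and then the gradient of the squared term vanishes. Since $f'>0$, the only KKT point is the global solution $(0,\ln\chi(0))$. Thus (10) is benign.

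For the same reason, the stationary points of a subproblem with penalty $\rho$ and shift $s$ are the points $(x,\ln\chi(x))$ with

$$x\in X,\qquad\ell'(x)=0,\qquad\text{where }\ell=f+\rho P_s\circ g.$$

Strict local minimizers of $\ell$ in $X$ give strict local minimizers of the subproblem.

Multiplying the objective by $K^2$ and the constraints by $K$ multiplies all multipliers by $K$ and leaves the iterates and penalties unchanged. It therefore suffices to prove the theorem under the assumptions $\|\lambda^0\|\le\rho_0h$ and $\|u^k\|\le\rho_0h$, and then to take $K$ large.

**Lemma 3.2.** *Let $\rho\ge\rho_0$ and $s\ge0$. In each of the following cases, $\ell'$ has exactly one zero $x$ in $X$, and $x$ is a strict local minimizer of $\ell$.*

*(a) If $\|s\|\le h$, then $x\in[-1,h]$. For $\rho=\rho_0$, we have $x=-1+\frac25(s_1+2s_2)$.*

*(b) If $\|s-\sigma^j\|\le\varepsilon/10$ with $j\in\{0,1\}$, and $i=1-j$, then $x\in I_i$. Both $|x-i-1|$ and $\|(g(x)+s)_+-v^i\|$ are at most $\|s-\sigma^j\|+h\rho_0/\rho$.*

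*Proof.* On $E$ we have $\ell'=f'-\rho B$, where $B(x)=(s_1-x)_++2(s_2-1-2x)_+$.

(a) On $I_0$ we have $g+s<0$, and on $I_1$ we have $\langle g',g+s\rangle\ge\varepsilon/2-\sqrt2h>0$. Hence $\ell'>0$ on both intervals.

On $E$, the quotient $B/f'$ is a positive combination of terms $(c-x)_+/(1/5-x)$ with $c<1/5$. It decreases strictly from its limit $2/\rho_0$ at $-\infty$ to zero at $s_1$, and vanishes thereafter. So $\ell'$ has exactly one zero, where it changes sign from negative to positive. Substitution verifies the formula for $\rho=\rho_0$, and the zero moves to the right as $\rho$ grows.

(b) On $E$ we have $B(x)\ge9/10-5x>f'(x)/\rho_0$, so $\ell'<0$. For $x=l+1+t\in I_l$, $l\in\{0,1\}$, we have $g(x)+s>0$ and

$$\ell'(x)/\rho=h\rho_0/\rho+\langle d^l,y^l+\sigma^j\rangle+\langle d^l,s-\sigma^j\rangle+t\|d^l\|^2.$$

If $l=j$, the second term has modulus $\varepsilon$ by (9). The moduli of the others add up to at most $h+\sqrt2\varepsilon/10+\varepsilon/2<\varepsilon$, so there is no zero.

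If $l=i$, the second term vanishes. The expression is strictly increasing in $t$, with its zero at

$$t=-\big(h\rho_0/\rho+\langle d^i,s-\sigma^j\rangle\big)/\|d^i\|^2.$$

This gives the first bound, and in particular $|t|<\varepsilon/4$. Finally, $g(x)+s-v^i=s-\sigma^j+td^i$ is the projection of $s-\sigma^j$ onto $(d^i)^\perp$, plus a vector of norm at most $h\rho_0/\rho$. □

### 3.1 The Standard Method

Write the iterates as $(x^k,z^k)$. By Lemma 3.2(a), the first one is unique, and

$$s^1-\sigma^1=s^0-\tfrac25\langle s^0,(1,2)\rangle(1,2).$$

The right-hand side is a reflection of $s^0$, so $e_1\le h$. Lemmas 3.2(b) and 2.8, with $\xi=h$, now show by induction that $e_k\le Ch\le\varepsilon/10$ for all $k\ge1$. Hence each subproblem has a unique stationary point, which is a strict local minimizer.

The same lemmas show that the penalty is increased in every second iteration and that

$$e_{k+1}\le\theta_{k-1}(e_k+h\rho_0/\rho_k).$$

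Thus $\rho_k\to\infty$ and $e_k\to0$. By Lemma 3.2(b), the even iterates tend to $(1,\ln\chi(1))$ and the odd ones to $(2,\ln\chi(2))$. Since $g(1)=y^0<0$ and $g(2)=y^1>0$, part (b) of Theorem 3.1 follows.

### 3.2 The Modified Method

Here all shifts satisfy $\|u^k/\rho_k\|\le h$, so Lemma 3.2(a) applies in every iteration. This completes part (a) of Theorem 3.1. Moreover, $x^k\in[-1,h]\subset X$ and $z^k=\ln\chi(x^k)$ for $k\ge1$. The iterates are therefore bounded, and Theorem 2.10 gives part (c). □

## 4 An Example with Three Constraints

The preceding example exploits a lack of coercivity. On coercive problems, Theorem 2.6 shows that, under (6), two constraints cannot keep all descent runs bounded and away from the solution. Three constraints can do so for all parameters.

**Theorem 4.1.** *Let $\rho_0>0$, $\gamma>1$, $\tau\in(0,1)$ and $\Lambda,\Delta>0$. There are polynomials $g_1,g_2,g_3$ in one variable such that*

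$$\min\ x\quad\text{s.t.}\quad g_i(x)\le0\quad(i=1,2,3)$$

*is benign and coercive and has the following properties.*

*(a) There are disjoint compact intervals $J_0,\dots,J_N$, where $J_0$ consists of strictly feasible points and the others of infeasible points, such that*

$$x^k\in J_{(k-2)\bmod(N+1)}\qquad(k\ge2)$$

*for every $\Delta$-local run of the standard ALM with $x^0\in\mathbb R$, $\|\lambda^0\|\le\Lambda$ and residuals at most $1/4$. Every such run has a strictly feasible accumulation point and no KKT accumulation point.*

*(b) Every run of the modified ALM with vanishing residuals converges to the solution, whatever its parameters, safeguards and subproblem solver.*

*All assertions persist if $C^1$ functions $p$ with sufficiently small $\sup|p|+\sup|p'|$ are added to the objective and the constraints.*

We construct the curve $x\mapsto g(x)$ so that the iterates descend in each subproblem and yet move away from the feasible set. The first two constraints take turns in being the most violated one. After $N$ steps, the third constraint sends the iterate back into the interior of the feasible set.

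### 4.1 The Cycle

Put $\tau_*=\sqrt{(1+\gamma^{-2})/2}$. Choose an odd $N\ge5$ so large that $\kappa=\gamma^{1/(N-1)}$ satisfies $\kappa<1+1/\gamma$ and, if $\tau>\tau_*$, also $\kappa^2\tau_*<\tau$.

Let $\theta_0=1$. For $1\le j\le N$, let $\theta_j=1$ if $j$ is even and $\tau>\tau_*$, and $\theta_j=1/\gamma$ otherwise. Put $r_0=1$ and $r_j=\kappa^{j-1}$ for $1\le j\le N$, so that $r_N=\gamma$.

For small $\varepsilon>0$, define

$$\zeta_j=\varepsilon^{5^{N-j}}\ \ (0\le j\le N),\qquad\eta_j=\zeta_{j+1}^3\ \ (1\le j<N),\qquad\delta=\zeta_0.$$

Note that $\zeta_j=\zeta_{j+1}^5$. In Sections 4.1 and 4.2, all limits refer to $\varepsilon\to0$ with $N$ fixed, and $\varepsilon$ is taken sufficiently small. Set

$$v^0=(\delta,\delta^2,1),\qquad v^N=\gamma\big(v^0+(\delta^3,\delta^2,\delta^3)\big),\qquad v^1=(\tilde r,\eta_1,\zeta_1),$$

and, for $2\le j<N$,

$$v^j=(\eta_j,r_j,\zeta_j)\ \ (j\text{ even}),\qquad v^j=(r_j,\eta_j,\zeta_j)\ \ (j\text{ odd}).$$

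Define $\sigma^j$ and $y^j$ as in Definition 2.7. Then $y^0=-(\delta^3,\delta^2,\delta^3)$. The number $\tilde r>0$ is determined by $\|v^1-y^0/2\|=\|v^0+y^0/2\|$, so $\tilde r\to1$. With $\bar\sigma=(\sigma^0+\sigma^N)/2$, this equation reads

$$\|y^1+\bar\sigma\|=\|y^0+\bar\sigma\|. \tag{11}$$

Let $a(j)$ be the index of the dominant entry of $v^j$. For $j=0,\dots,N$, these indices are $3,1,2,\dots,1,2,3$. We have

$$v^j\to r_j\mathbf e_{a(j)},\qquad y^0\to0,\qquad y^j\to r_j\mathbf e_{a(j)}-\theta_{j-1}r_{j-1}\mathbf e_{a(j-1)}\quad(1\le j\le N). \tag{12}$$

**Lemma 4.2.** *These data form a cycle.*

*Proof.* The conditions for $j=0,1$ follow from (12). For $j\ge1$, let $Y_j=\lim\|y^j\|$, so that $Y_j^2=r_j^2+\theta_{j-1}^2r_{j-1}^2$.

If $\tau\le\tau_*$, then $Y_2^2=\kappa^2+\gamma^{-2}>2\tau_*^2\ge\tau^2Y_1^2$, and $Y_j=\kappa Y_{j-1}$ for $j\ge3$.

If $\tau>\tau_*$, then $Y_j^2=r_j^2+r_{j-1}^2>Y_{j-1}^2$ for odd $j\ge3$. For even $j\ge2$, we have $Y_j^2\le2\tau_*^2r_j^2$ and $Y_{j-1}^2\ge2r_j^2/\kappa^4$. Hence $Y_j\le\kappa^2\tau_*Y_{j-1}<\tau Y_{j-1}$. □

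### 4.2 A Curve Through the Cycle

An inequality for the derivative of a piecewise $C^1$ function on an interval refers to all one-sided derivatives taken from within that interval.

**Lemma 4.3.** *There are a Lipschitz map $G:\mathbb R\to\mathbb R^3$ with finitely many $C^1$ pieces and points $t_{-1}<t_0<\dots<t_N$ such that $G(t_{-1})=\sigma^N$ and $G(t_j)=y^j$ for $0\le j\le N$. Writing*

$$\varphi=\rho_0P_0\circ G,\qquad\varphi_j=\rho_0P_{\sigma^j}\circ G,$$

*the following holds.*

*(a) $G$ is affine with negative slopes on $(-\infty,t_{-1}]$, and affine with positive slopes on $[t_N,\infty)$.*

*(b) $\{G\le0\}=[x_-,x_+]$ with $t_{-1}<x_-<t_0<x_+<t_1$, and $G<0$ in its interior. Near $x_\pm$ the map $G$ is $C^1$, and at each of these points exactly one component vanishes, with nonzero derivative. Moreover, $\varphi'<0$ on $(-\infty,x_-)$ and $\varphi'>0$ on $(x_+,\infty)$.*

*(c) $\varphi'<-5/4$ on $(-\infty,t_{-1}]$, and $\varphi'\ge-2/3$ on $[t_{-1},\infty)$.*

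*(d) Put $t_{N+1}=t_0$, $A_N=\{t_{-1},t_N\}$, and $A_j=\{t_j\}$ for $0\le j<N$. For each $j=0,\dots,N$, there is an interval $[\alpha_j,\beta_j]$, containing $A_j$ and $t_{j+1}$ in its interior, such that*

$$\varphi_j'<-5/4\ \text{ on }[\alpha_j,t_{j+1}],\qquad\varphi_j'>0\ \text{ on }[t_{j+1},\beta_j], \tag{13}$$

$$\varphi_j(z)-\varphi_j(t)>(t-z)_+\qquad(z\in\{\alpha_j,\beta_j\},\ t\in A_j). \tag{14}$$

*Proof.* We first join $y^j$ to $y^{j+1}$ by a $C^1$ arc $y(t)$, $0\le t\le1$, called arc $j$. A dot denotes differentiation along the arc.

*Step 1. Definition of arc $j$ for $1\le j<N$.*

Let $a=a(j)$ and $b=a(j-1)$, and let $c$ be the remaining index. Thus $c=2$ for $j=1$, and $c=3$ otherwise. Let $y_b(t)$ and $y_c(t)$ be affine, with slopes $d_l=y_l^{j+1}-y_l^j$. The definitions give

$$\lim d_b>0,\qquad d_c\ge\zeta_{j+1}/2,\qquad y_c^j>0,\qquad\sigma_b^j\le\eta_j. \tag{15}$$

By (12), the values of $2P_0$ at $y^j$ and $y^{j+1}$ tend to $r_j^2$ and $r_{j+1}^2$. Those of $2P_{\sigma^j}$ tend to $(1+\theta_j)^2r_j^2$ and $r_{j+1}^2$. Since $r_j<r_{j+1}<(1+\theta_j)r_j$, there is a $\mu$, with limit in $(0,1)$, such that

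$$Q=\mu P_{\sigma^j}+(1-\mu)P_0$$

has the same value at both points. The function $Q$ is separable, and its gradient is $\nu=\mu(y+\sigma^j)_++(1-\mu)y_+\ge0$. For $y_a\ge y_a^{j+1}$, we have $\nu_a\ge\mu v_a^{j+1}>0$. The equation $Q(y(t))=Q(y^j)$ therefore defines a nonincreasing $C^1$ function $y_a(t)$ from $y_a^j$ to $y_a^{j+1}$, with

$$\dot y_a=-(\nu_bd_b+\nu_cd_c)/\nu_a. \tag{16}$$

*Step 2. On this arc, $\dot P_0>0>\dot P_{\sigma^j}$.*

As $Q$ is constant, it suffices to treat $P_0$. By (16),

$$\dot P_0=\frac\mu{\nu_a}(d_bD_b+d_cD_c),\qquad D_l=(y_l)_+(y_a+\sigma_a^j)-(y_a)_+(y_l+\sigma_l^j)_+.$$

If $y_a\le0$, then $D_b\ge0$ and $D_c>0$. So let $y_a>0$. Then $D_c=y_c\sigma_a^j-y_a\sigma_c^j$, whose value at $t=0$ is

$$\theta_j\theta_{j-1}\big(v_a^{j-1}v_c^j-v_c^{j-1}v_a^j\big).$$

The bracket equals $\delta\eta_1-\delta^2\tilde r$ for $j=1$ and $\zeta_j^4-r_j\zeta_j^5$ for $j\ge2$, so it is positive. Since $y_a$ is nonincreasing, we obtain $D_c>t\,d_c\sigma_a^j\ge0$.

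If $y_b\le-\sigma_b^j$, then $D_b=0$ and we are done. Otherwise $t$ is bounded away from zero uniformly in $\varepsilon$, because $y_b^j$ has a negative limit, $\sigma_b^j\to0$, and $d_b$ is bounded. Also, $D_b\ge-y_a\sigma_b^j$. By (15), there are constants $c_1,c_2>0$, independent of $\varepsilon$, with

$$d_bD_b+d_cD_c\ge c_1\zeta_{j+1}^2-c_2\zeta_{j+1}^3>0.$$

*Step 3. On this arc, $\dot P_\sigma>0$ for $\sigma\in\{\sigma^{j-1},\sigma^0,\sigma^N\}$.*

We have

$$\dot P_\sigma-\dot P_0=\sum_lq_l\dot y_l,\qquad q_l=\min\{\sigma_l,(y_l+\sigma_l)_+\}.$$

The terms with $l=b,c$ are nonnegative. For each of the three shifts, $\sigma_a\to0$. If $q_a\ne0$, then $y_a>-\sigma_a$, so $\nu_a$ is bounded away from zero and $\dot y_a=O(1)$ by (16). Thus $q_a\dot y_a=O(\sigma_a)$, uniformly in $t$.

For $\sigma\in\{\sigma^0,\sigma^N\}$, we have $\sigma_a\le2\zeta_1^5$. The third coordinate increases along arcs $1,\dots,N-1$, starting from $y_3^1=\zeta_1-1$, and its slope is at least $\zeta_1$. Since $\sigma_3\ge1$, we get $q_3\dot y_3\ge\zeta_1^2$, which dominates $O(\sigma_a)$. This also covers $\sigma^{j-1}$ for $j=1$.

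For $\sigma=\sigma^{j-1}$ with $j\ge2$, we have $q_b\ge v_b^j=\eta_j$ and $\sigma_a\le\eta_{j-1}=o(\eta_j)$. Here $q_bd_b$ dominates.

*Step 4. Arc $0$.*

Let $y_1$ and $y_2$ be affine. Their slopes are $1+o(1)$ and $\eta_1$. Define $y_3>-\bar\sigma_3$ by keeping $\|y+\bar\sigma\|$ constant. The vectors $y^0+\bar\sigma$ and $y^1+\bar\sigma$ are positive, so (11) shows that the arc ends at $y^1$ and that $y_3$ decreases. Along the arc we have $y_3<0$, $y+\sigma^0\ge0$ and $y_3+\bar\sigma_3\ge\zeta_1$. In particular, $\dot y_3=O(1/\zeta_1)$. From $\langle y+\bar\sigma,\dot y\rangle=0$, we obtain

$$\dot P_{\sigma^N}=-\dot P_{\sigma^0}=\tfrac12\delta^2\big(\dot y_2+\delta(\dot y_1+\dot y_3)\big). \tag{17}$$

This is positive because $\delta/\zeta_1=o(\eta_1)$.

The coordinate $y_1$ vanishes at $t=\delta^3(1+o(1))$, before $y_2$ does so at $t=\delta^2/\eta_1$. After the first of these times, $\dot P_0>0$.

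*Step 5. The approach to $y^j$ for $1\le j<N$.*

We need a direction $p^j$ in which, at $y^j$,

- $P_0$ and $P_{\sigma^N}$ have positive derivative, and so does $P_{\sigma^0}$ if $j\ge2$;
- $P_{\sigma^{j-1}}$ and $P_{\sigma^j}$ have negative derivative.

Take $p^j=\dot y(0)-M_j\mathbf e_b$, where $\dot y(0)$ belongs to arc $j$ and $b=a(j-1)$. Since $y_b^j$ has a negative limit, the real number $M_j$ does not affect the derivative of $P_\sigma$ when $\sigma_b\to0$. For such shifts, Steps 2 and 3 provide the required signs.

For $j\ge2$, only $\sigma^{j-1}$ remains. As $y_b^j+\sigma_b^{j-1}=v_b^j>0$, a large $M_j$ works. For $j=1$, the shifts $\sigma^0$ and $\sigma^N$ remain. Choose $M_1$ so that $\langle y^1+\bar\sigma,p^1\rangle=0$. Then $p_1^1=O(1)$, $p_2^1\to r_2$ and $p_3^1=O(1/\zeta_1)$. Formula (17), with $p^1$ in place of $\dot y$, gives both signs.

For a small $\xi>0$ and each $1\le j<N$, replace arc $j-1$ by $y(t)-\xi tp^j$. Append to it the segment from $y^j-\xi p^j$ to $y^j$, called segment $j$. By compactness, the strict inequalities of Steps 2 and 3 and the signs in (17) persist, and the signs listed above hold on all of segment $j$. On arc $0$, the first two coordinates still have positive slopes and distinct zeros, and the third stays negative. So the last assertion of Step 4 persists as well.

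*Step 6. Parametrization.*

Traverse the arcs and segments in order, over an interval $[t_0,t_N]$. Do this so fast that each of the negative derivatives found above gives $\varphi_j'<-5/4$. For $x\ge t_N$, put $G(x)=y^N+(x-t_N)(1,1,1)$.

On $[t_{-1},t_0]$, follow the straight line from $\sigma^N$ to $y^0$. All coordinates decrease strictly along it, and

$$y+\sigma^N\ge2y_+,\qquad y+\sigma^0\ge0,\qquad\langle\sigma^N-y^0,y+\sigma^N\rangle\ge1.$$

The last inequality allows us to parametrize the line so that $\varphi_N'=-4/3$. The first then gives $\varphi'\ge-2/3$. Since $\sigma^N-\sigma^0\to0$, we also have $\varphi_0'=-4/3+o(1)<-5/4$. The third coordinate is strictly the last to reach zero, because $|y_l^0|/\sigma_l^N$ is strictly smallest for $l=3$.

Extend this line affinely to the left of $t_{-1}$, at a speed so large that $\varphi_N'\le\varphi'<-5/4$. Now (a)–(c) hold.

*Step 7. The intervals in (d).*

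Let $\alpha_0=t_{-1}$. For $1\le j<N$, let $\alpha_j$ be the initial parameter of segment $j$. For $j<N$, the first half of (13) then holds, and it implies (14) for $z=\alpha_j$.

For $1\le j\le N-3$, let $\beta_j$ be the final parameter of arc $j+1$. Step 3 gives the second half of (13). Since $a(j+2)=a(j)$,

$$\lim2P_{\sigma^j}(y^{j+2})=(r_{j+2}+\theta_jr_j)^2>(r_j+\theta_jr_j)^2=\lim2P_{\sigma^j}(y^j).$$

This yields (14) for $z=\beta_j$, provided that $\xi$ is small.

For $j\in\{0,N-2,N-1,N\}$, we have $\varphi_j'>0$ on all of $[t_{j+1},\infty)$, and $\varphi_j$ is unbounded there. Any large $\beta_j$ works. Finally, $\varphi_N'<-5/4$ on $(-\infty,t_0]$, so any sufficiently negative $\alpha_N$ works. □

### 4.3 Polynomial Constraints

From now on, $\varepsilon$ and $G$ are fixed. Choose $M$ so that $[1-M,M-1]$ contains all $[\alpha_j,\beta_j]$ and so that $G\ge1$ outside this interval. For $0<h<1$, consider the $C^1$ map

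$$G^h(x)=\frac1{2h}\int_{x-h}^{x+h}G(t)\,dt.$$

It agrees with $G$ for $|x|\ge M$. Call a $C^1$ pair $(f,g)$ *$h$-admissible* if $|f'-1|\le h$ on $\mathbb R$ and, for each $i$,

$$|g_i-G_i^h|+|g_i'-(G_i^h)'|\le h\ \text{ on }[-M,M],\qquad\operatorname{sign}(x)\big(g_i'(x)-G_i'(x)\big)\ge-h\ \text{ for }|x|\ge M.$$

There are polynomials which satisfy these bounds with $h/2$ in place of $h$ on the right-hand sides. To obtain them, approximate $G_i^h$ within $h/4$ in $C^1[-M-2,M+2]$ by a polynomial, and add $(x/(M+1))^{2l}$ with $l$ large. The added term tends to zero in $C^1[-M,M]$. Its derivative has the sign of $x$ and, for large $l$, dominates the other terms on $|x|\ge M+2$.

Together with $f(x)=x$, these polynomials form an $h$-admissible pair, and so do all of its sufficiently small perturbations. It thus suffices to study arbitrary $h$-admissible pairs with $h$ small.

Recall that $G$ is Lipschitz and that $(G^h)'$ is the moving average of $G'$. Hence there is a constant $C_1$, independent of $h$ and of the pair, such that $\|g(x)-G(x)\|\le C_1h$ and

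$$\left|(P_s\circ g)'(x)-\frac1{2h}\int_{x-h}^{x+h}(P_\sigma\circ G)'(t)\,dt\right|\le C_1\big(h+\|s-\sigma\|\big) \tag{18}$$

whenever $|x|\le M$, $\sigma\in\{0,\sigma^0,\dots,\sigma^N\}$, $s\ge0$ and $\|s-\sigma\|\le1$.

For $|x|\ge M$ and small $h$, each $g_i$ is positive and increases at least linearly with $|x|$. For every $s\ge0$, we then have

$$\operatorname{sign}(x)(P_s\circ g)'(x)\ge\sum_i\big(|G_i'(x)|-h\big)g_i(x)\qquad(|x|\ge M). \tag{19}$$

**Lemma 4.4.** *For small $h$, every $h$-admissible pair defines a benign and coercive problem.*

*Proof.* The function $\Phi$ grows at least quadratically and $f$ is Lipschitz, which proves coercivity.

On small fixed neighbourhoods of $x_\pm$, the map $g$ is $C^1$-close to $G$. There, one component has nonzero derivative and a single zero, while the other two are negative. Between these neighbourhoods we have $g<0$. Outside them, Lemma 4.3(b), (18) and (19) give $\Phi'\ne0$.

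The feasible set is therefore a compact interval on which LICQ holds, and there is no infeasible stationary point. Since $f'>0$, the left endpoint is the solution and the only KKT point. □

### 4.4 The Standard Method

The inequalities (13) and (14) are strict and concern compact sets. By (18), there is thus a small $\omega>0$ with the following property. For all small $h<\omega$, all $h$-admissible pairs, all $\rho\ge\rho_0$, and all $s\ge0$ with $\|s-\sigma^j\|\le\omega$, the function $\ell=f+\rho P_s\circ g$ satisfies

$$\ell'<-\tfrac14\ \text{ on }[\alpha_j+\omega,t_{j+1}-h],\qquad\ell'>\tfrac14\ \text{ on }[t_{j+1}+h,\beta_j-\omega], \tag{20}$$

$$\ell(z)>\ell(x)\quad\text{if }\operatorname{dist}(z,\{\alpha_j,\beta_j\})\le\omega\text{ and }\operatorname{dist}(x,A_j)\le\omega. \tag{21}$$

For (21), note that (14) yields

$$\rho_0\big(P_s(g(z))-P_s(g(x))\big)>(1+h)(x-z)_+\ge(f(x)-f(z))_+.$$

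We also take $\omega$ so small that $A_j\subset(\alpha_j+2\omega,\beta_j-2\omega)$ for all $j$.

Put $J_j=[t_j-h,t_j+h]$ for $0\le j\le N$. For small $h$, these intervals are disjoint, $J_0$ is strictly feasible, and the others are infeasible.

Consider an $\omega$-local run with $\|s^0\|\le h$ and residuals at most $1/4$. By Lemma 4.3(c), (18) and (19), the derivative of its first subproblem is less than $-1/4$ on $(-\infty,t_{-1}-h]$. On $[t_{-1}+h,\infty)$, it is at least $1/3-O(h)>1/4$. Hence $|x^1-t_{-1}|<h$, whatever $x^0$ is.

Choose $C_2\ge1$, independent of $h$, such that $\|g(x)-G(t_j)\|\le C_2h$ whenever $|x-t_j|\le h$ and $-1\le j\le N$. Put $\xi=(1+C_2)h$. Then $e_1=\|s^1-\sigma^N\|\le\xi$. Take $h$ so small that $\xi\le\xi_0$ and $C\xi\le\omega$, with the constants of Lemma 2.8.

We prove by induction that

$$\operatorname{dist}(x^k,A_j)\le h\quad\text{and}\quad e_k\le\omega,\qquad\text{where }j=(k-2)\bmod(N+1).$$

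This holds for $k=1$. Suppose it holds up to $k$. If the chain in Definition 2.3 left $(\alpha_j+\omega,\beta_j-\omega)$, its first point outside would lie within $\omega$ of $\alpha_j$ or $\beta_j$, contrary to (21). So $x^{k+1}$ lies in this interval, and (20) gives $|x^{k+1}-t_{j+1}|<h$. Consequently,

$$\|w^{k+1}-v^{j+1}\|\le\|s^k-\sigma^j\|+\|g(x^{k+1})-y^{j+1}\|\le e_k+\xi.$$

The same bound holds for the earlier steps, so Lemma 2.8 gives $e_{k+1}\le\omega$. This completes the induction.

We have proved Theorem 4.1(a) with $\omega$ and $\rho_0h$ in place of $\Delta$ and $\Lambda$. Now replace $f$ and $g$ by

$$K^2f(x/K^2)\qquad\text{and}\qquad Kg(x/K^2).$$

This preserves the objective $x$, polynomial constraints, and both properties in Definition 2.1. Runs correspond to each other through $(x^k,\lambda^k,u^k)\mapsto(K^2x^k,K\lambda^k,Ku^k)$, with unchanged penalties and residuals. Sufficiently small perturbations of the new problem correspond to small perturbations of the old one. Choosing $K$ with $K^2\omega\ge\Delta$ and $K\rho_0h\ge\Lambda$ proves part (a).

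### 4.5 The Modified Method

The right-hand side of (19) is independent of the shift and tends to infinity with $|x|$. The derivative $f'$ is bounded, and the penalties of any run are bounded away from zero. Hence every run of Algorithm 2.9 with vanishing residuals has bounded iterates. By Lemma 4.4 and Theorem 2.10, it converges to the solution. This is unaffected by the scaling, and the proof of Theorem 4.1 is complete. □

## 5 Final Remarks

The advantage of safeguarding found in [9] requires neither an adversarial selection of subproblem solutions nor an infeasible stationary point. On benign problems, and for bounded iterates, two constraints are necessary and sufficient to make every exact run of the standard ALM fail. If the problem must also be coercive, three constraints suffice to make every $\Delta$-local run with residuals at most $1/4$ fail, and under (6) three are necessary. We do not know whether two suffice for some parameters outside (6).

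Some dependence of the examples on $\rho_0$ is unavoidable. For a benign problem and a compact set $B$, there is a $C\ge1$ such that

$$x\in B,\quad\rho\ge C,\quad\|\lambda\|\le\rho/C,\quad\|\nabla_xL_\rho(x,\lambda)\|\le1\quad\Longrightarrow\quad\|(\lambda+\rho g(x))_+\|\le C.$$

Indeed, counterexamples with $C\to\infty$ would accumulate at a stationary point of $\Phi$, which is feasible, and LICQ would then bound the new multipliers. For $\rho_0\ge C\max\{C,\|\lambda^0\|\}$, every standard run in $B$ with residuals at most $1$ therefore has bounded multipliers and is itself a run of the modified ALM.

Finally, Theorem 4.1 is an existence result. Its construction involves widely separated scales, and we give no bounds on the degrees of the polynomials or on the size of the admissible perturbations. It would be interesting to find an instance of moderate degree on which the cycle can be observed in floating-point arithmetic.
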